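# How Far Can a Max-Margin Markov Network See?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov network labels all parts of an object jointly, so evidence at one node can decide the label of a node arbitrarily far away. We ask how much of this reach is needed to attain the basic guarantee of max-margin Markov (M³) networks: that the number of wrong labels is at most the hinge loss. On $d$-dimensional grids, $d\ge2$, with edge potentials of strength at most $\kappa$, we find a sharp threshold at radius $(d-1)\kappa\ln(\kappa\ln\kappa)$. Windows larger by $O(\kappa/\epsilon)$ attain the guarantee up to a factor $1+\epsilon$. Windows smaller by a constant multiple of $\kappa$ attain no finite factor. Among families of graphs of bounded degree, bounded windows suffice exactly when the family does not contain arbitrarily deep binary trees with boundedly subdivided edges. When labels are noisy, we bound the radius on grids with no restriction on the weights.

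**Keywords:** Markov networks, structured classification, large-margin classification, locality, network flows

## 1. Introduction

The simplest way to label a sequence or an image is to classify each position from a window around it. Markov networks promise more. They couple neighboring labels, and inference passes information along these couplings with no limit on distance.

Taskar, Guestrin, Chatalbashev and Koller estimate such networks by requiring the correct labeling to beat each competitor by their Hamming distance. In their factored quadratic program, a clique that lacks margin may borrow "credit" from others through messages. We address a question raised by this picture: *how far can the credit travel?* If the distance is bounded, then the accuracy certified by the hinge loss is also available to a window classifier.

There is a reason to expect a bound. Every node that relays information needs one unit of margin itself, and an edge can carry only a bounded amount. The set of relaying nodes must therefore grow exponentially with distance from the node being informed, and a grid eventually has no room for it.

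We turn this observation into three results.

- **Grids.** We determine the radius at which windows match the hinge loss, up to an additive $O(\kappa)$ for each fixed $\epsilon$. The result holds for arbitrary potentials of strength at most $\kappa$, any number of labels, and data that need not be separable. The parameter $\kappa$ is bounded by twice the ratio $R_c\|\mathbf w\|/\gamma$ in the generalization bound of Taskar et al.
- **Arbitrary topology.** For bounded degree, the only obstruction to locality is a deep binary tree with boundedly subdivided edges. Grids have unbounded tree-width and are local, while binary trees have tree-width one and are not.
- **Noisy labels.** Noise bounds the radius on grids for every weight vector. We also give a well-specified model in which likelihood estimation uses distant evidence successfully and margin estimation fails.

Earlier locality guarantees rely on decay of correlations, which fails on strongly coupled grids, or approximate the score rather than the labels. To our knowledge, these are the first that follow from the margin alone.

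Sec. 2 defines local decoders, and Sec. 3 characterizes when a window determines a label. We treat grids in Sec. 4, general graphs in Sec. 5 and noise in Sec. 6. Related work (Sec. 7) and a discussion (Sec. 8) follow. The longer proofs are in the appendices.

## 2. Structured classification

### 2.1 Markov networks and the hinge loss

Let $G=(V,E)$ be a graph with $L$ nodes, each taking one of $K\ge2$ labels. An input $\mathbf x$ and weights $\mathbf w$ define potentials $\theta_c(y_c)=\mathbf w^\top\mathbf f(\mathbf x_c,y_c)$ on the cliques, which we take to be the nodes and edges. The score of a labeling is
$$s(y)=\sum_{v\in V}\theta_v(y_v)+\sum_{uv\in E}\theta_{uv}(y_u,y_v).$$
With $\ell$ the Hamming distance, the hinge loss of $y$ is
$$H(y)=\max_{y'}\,[s(y')+\ell(y,y')]-s(y).$$
Max-margin estimation minimizes $\frac12\|\mathbf w\|^2$ plus $C$ times the hinge loss of the training labelings. This is justified because every MAP labeling $\hat y$ satisfies
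$$\ell(y,\hat y)\le H(y)\qquad\text{for all }y. \tag{1}$$

**Definition 2.1 (Strength)** *The strength of an edge is*
$$J_{uv}=\tfrac12\max_{a,a',b,b'}\big|\theta_{uv}(a,b)+\theta_{uv}(a',b')-\theta_{uv}(a,b')-\theta_{uv}(a',b)\big|.$$
*A $\kappa$-network is one with $J_{uv}\le\kappa$ on every edge. Its node potentials are unrestricted.*

The associative potential $\kappa\,\mathbb 1(y_u=y_v)$ has strength $\kappa$. If the basis functions of each clique have norm at most $R_c$, we may take $\kappa=2R_c\|\mathbf w\|$. A per-label margin $\gamma$ other than 1 is handled by rescaling $\mathbf w$.

### 2.2 Local decoders

A *grid* is a box in $\mathbb Z^d$ with nearest-neighbor edges. On a grid, the window $W_r(v)$ is the set of nodes within $\ell_\infty$-distance $r$ of $v$. In Sec. 5 we use graph distance instead.

**Definition 2.2 (Faithful decoder)** *A decoder of radius $r$ on $G$ gives each node $v$ a possibly random label $\hat y_v$, whose distribution depends only on the potentials of cliques that meet $W_r(v)$. Given $\kappa$, the decoder is $\alpha$-faithful if*
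$$\mathbf E\,\ell(y,\hat y)\le\alpha H(y)$$
*for every $\kappa$-network on $G$ and every labeling $y$.*

A decoder may know $G$ and $\kappa$, and we do not limit its computation. By Eq. (1), MAP inference is 1-faithful with unlimited radius. Since the guarantee is multiplicative, a faithful decoder must recover *every* label when $H(y)=0$.

## 3. Credit and channels

### 3.1 Local hinge loss

For $S\subseteq V$, define $H_S(y)$ like $H(y)$, but maximize only over those $y'$ that agree with $y$ outside $S$. This function depends only on the potentials of cliques that meet $S$. It is non-negative and non-decreasing in $S$. If the sets $S_i$ are disjoint and no edge joins two of them, the maximization separates, so
$$\sum_iH_{S_i}(y)=H_{\cup_iS_i}(y)\le H(y). \tag{2}$$
We write $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$, and $J(A,B)$ for their total strength.

**Lemma 3.1 (Exchange)** *Let $y$ and $y'$ differ exactly on $D$. For any $S\subseteq V$,*
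$$|D\cap S|\le\tfrac12\big[H_S(y)+H_S(y')\big]+J(D\cap S,\,D\setminus S).$$

**Proof** Let $z$ equal $y'$ on $S$ and $y$ elsewhere. Let $z'$ equal $y$ on $S$ and $y'$ elsewhere. In $s(y)+s(y')-s(z)-s(z')$, everything cancels except the edges leaving $S$. Each of these contributes a difference of the form in Definition 2.1, which vanishes unless both endpoints lie in $D$. Hence
$$s(y)+s(y')-s(z)-s(z')\le2J(D\cap S,\,D\setminus S). \tag{3}$$
Now add $|D\cap S|\le H_S(y)+s(y)-s(z)$ and $|D\cap S|\le H_S(y')+s(y')-s(z')$. ∎

Larger cliques can be allowed by redefining $J_{uv}$ as the sum of $\max\theta_c-\min\theta_c$ over the cliques containing $u$ and $v$. A clique contributes to the left side of Eq. (3) only if it meets both $D\cap S$ and $D\setminus S$, so Secs. 3–5 carry over.

The same exchange measures the damage done by clamping some nodes to wrong labels.

**Lemma 3.2 (Clamping)** *Let $\hat y$ maximize $s$ subject to prescribed labels on $Z\subseteq V$. If $y$ differs from $\hat y$ exactly on $D$, then*
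$$|D|\le H(y)+|D\cap Z|+2J(D\setminus Z,\,D\cap Z).$$

**Proof** Use Eq. (3) with $y'=\hat y$ and $S=V\setminus Z$. Since $s(\hat y)\ge s(z')$, it gives $s(y)-s(z)\le2J(D\setminus Z,D\cap Z)$. Finally, $|D\setminus Z|\le H(y)+s(y)-s(z)$. ∎

### 3.2 When a window determines a label

**Definition 3.3 (Channel)** *Let $v\in W\subseteq V$. A $\kappa$-channel from $v$ out of $W$ is a set $D\subseteq V$ containing $v$ such that*
$$|S|\le\kappa\,e(S,D\setminus S)\qquad\text{for all }S\subseteq D\cap W.$$

To verify this condition, it suffices to give a flow on the edges within $D$, of at most $\kappa$ per edge, with net outflow at least 1 at each node of $D\cap W$. Reversed, this flow is credit: it enters from outside the window and pays for the margin of each node on the way.

**Theorem 3.4** *The following are equivalent:*

1. *Two $\kappa$-networks agree on all cliques that meet $W$, yet have labelings of zero hinge loss that differ at $v$.*
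2. *There is a $\kappa$-channel from $v$ out of $W$.*

*When they exist, the two networks can be chosen associative.*

**Proof** Assume the first statement, and let $D$ be the set on which the two labelings differ. For $S\subseteq D\cap W$, the function $H_S$ is the same in both networks, so it vanishes at both labelings. By Lemma 3.1, $D$ is a channel.

Conversely, let $D$ be a channel. For $k=1,2$, define a network with the following potentials, all others being zero:

- $\kappa\,\mathbb 1(y_u=y_{u'})$ on each edge $uu'$ within $D$;
- $L\,\mathbb 1(y_u=k)$ on each node $u\in D\setminus W$;
- $\mathbb 1(y_u=1)$ on each node $u\notin D$.

The two networks agree on all cliques that meet $W$. The labeling equal to $k$ on $D$ and to 1 elsewhere maximizes every potential of network $k$. Each change outside $D$ costs exactly 1. A set $S\subseteq D$ of changes costs at least $L\ge|S|$ if it meets $D\setminus W$, and at least $\kappa\,e(S,D\setminus S)\ge|S|$ otherwise. So this labeling has zero hinge loss. ∎

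**Corollary 3.5** *If there is a $\kappa$-channel from some $v$ out of $W_r(v)$, then no decoder of radius $r$ is $\alpha$-faithful for any finite $\alpha$.*

Indeed, the decoder errs at $v$ with probability at least $1/2$ on one of the two networks.

## 4. Grid networks

We now state the main result. Its constants depend only on $d$, and not on the size of the grid or the number of labels.

**Theorem 4.1** *Fix $d\ge1$ and let*
$$r_d(\kappa)=(d-1)\,\kappa\ln(\kappa\ln\kappa).$$
*There is a constant $A_d$ such that the following hold for all sufficiently large $\kappa$.*

*(a) For every $0<\epsilon\le1$, every $d$-dimensional grid has a $(1+\epsilon)$-faithful decoder of radius at most $r_d(\kappa)+A_d\kappa/\epsilon$.*

*(b) If $d\ge2$ and all sides of the grid are long enough, no decoder of radius at most $r_d(\kappa)-A_d\kappa$ is $\alpha$-faithful for any finite $\alpha$. On long chains, the same holds for every radius below $\lfloor\kappa\rfloor$.*

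**Proof:** See Appendix A. ∎

Take $d\ge2$ and $\epsilon=(\ln\kappa)^{-1/2}$. The best achievable factor then falls from $\infty$ to at most $1+o(1)$ while the radius changes by a factor of only $1+o(1)$.

The obvious approach is to clamp a lattice of walls at spacing $b$ and run MAP inference in each cell. Lemma 3.2 bounds the error by $H(y)+O(\kappa L/b)$, but the second term grows with the size of the grid and does not vanish on separable data. Our decoder instead labels each block by *minimizing an average of local hinge losses* over nested boxes around it. The weights in this average decay geometrically, at the rate at which a channel must grow.

For part (b), a channel must multiply its cross-section by $e$ every $\kappa$ steps. A solid channel cannot become much wider than $\kappa$, since its interior could no longer be supplied. We therefore split it early into about $\ln\kappa$ bands per transverse direction, and steer these apart as they widen. This accounts for the inner logarithm in $r_d$.

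Suppose each potential depends on the input only within a bounded distance of its clique. The decoder is then an ordinary window classifier. Its only randomness is the offset of a tiling, so for any data distribution some fixed offset has risk at most $1+\epsilon$ times the expected hinge loss.

## 5. Networks of arbitrary topology

Point clouds and linked documents do not form grids. For general graphs, locality is decided by a single forbidden structure.

**Definition 5.1 (Branching family)** *A $(k,h)$-tree is a complete binary tree of depth $h$ in which each edge is replaced by a path of at most $k$ edges. A family of graphs is branching if, for some fixed $k$, its members contain $(k,h)$-trees as subgraphs for all $h$.*

**Theorem 5.2** *Let $\mathcal G$ be a family of finite graphs of bounded degree.*

*(a) If $\mathcal G$ is not branching, then for all $\kappa,\epsilon>0$ there is an $r$ such that every $G\in\mathcal G$ has a $(1+\epsilon)$-faithful decoder of radius $r$.*

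*(b) If $\mathcal G$ is branching, there is a $\kappa$ such that, for every $r$, some $G\in\mathcal G$ has no $\alpha$-faithful decoder of radius $r$ for any finite $\alpha$.*

**Proof:** See Appendix B. ∎

A $(k,h)$-tree has at least $2^h$ nodes within distance $kh$ of its root. Part (a) therefore covers every family whose balls grow uniformly subexponentially. One example is the family of graphs that join nearby points in 3D scans of bounded density.

## 6. Noisy labels

The radius in Theorem 4.1 grows with the weights, so one might hope to see farther by regularizing less. Noise prevents this, because it makes strong edges expensive in the hinge loss itself.

Call a distribution over $(\mathbf x,y)$ *$p$-noisy* if every label has probability at least $p$ at every node, given $\mathbf x$ and all other labels. This holds for some $p>0$ under independent uniform label noise. It also holds for any conditional random field with bounded potentials on a grid.

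**Theorem 6.1** *On a $d$-dimensional grid, for all $0<p,\epsilon\le1$, there is a decoder of radius at most $33d^3/(\epsilon p^2)$ such that*
$$\mathbf E\,\ell(y,\hat y)\le(1+\epsilon)\,\mathbf E\,H(y)$$
*for every $p$-noisy distribution and all node and edge potentials $\theta(\mathbf x)$, of any strength.*

**Proof:** See Appendix C.1. ∎

With local basis functions, then, no weight vector has expected hinge loss much below the Bayes error of a bounded window. This can harm the learned predictor as well as its guarantee.

Consider an $n\times n$ grid with labels $\pm1$. The input is a single bit $x=\pm1$, with $P(x=1)=2/3$, visible only on the border:
$$s_{\mathbf w}(y)=w_1\sum_{uv\in E}y_uy_v+w_2\sum_vy_v+w_3\,x\sum_v(4-\deg v)\,y_v .$$
Draw the labels from $P(y\mid x)\propto\exp s_{(\beta,0,\beta)}(y)$. This is the Ising model with boundary condition $x$. By the Peierls bound (Griffiths, 1964), we can fix $\beta>0$ so that $P(y_v\ne x\mid x)\le0.01$ for all $n$ and $v$.

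Maximizing the expected conditional log-likelihood recovers this distribution. Its MAP labeling is identically $x$ and has per-label error at most $0.01$.

**Proposition 6.2** *For all large $n$ and all $C\ge1$, MAP prediction with the minimizer of $\frac12\|\mathbf w\|^2+C\,\mathbf E\,H(y)$ has per-label error at least $1/7$.*

**Proof:** See Appendix C.2. ∎

## 7. Related Work

### 7.1 Local prediction

The closest question is that of Liang et al. (2008), who ask how well independent classifiers with wide windows imitate a conditional random field. They control the effect of distant inputs on the marginals of a chain through mixing. Mixing fails on grids under strong coupling, as the model of Sec. 6 shows, whereas Theorem 4.1 allows arbitrarily strong coupling.

Jung et al. (2009) approximate the MAP score by local updates on graphs of polynomial growth. A near-optimal score does not give exact recovery of the labels, which Definition 2.2 requires at zero hinge loss. Ciliberto et al. (2019) assume locality and derive statistical gains from it.

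### 7.2 Margins and inference

Zero hinge loss is a form of stability under additive changes to the node potentials. Lang et al. (2019, 2021) combine additive with multiplicative stability to prove recovery guarantees for the LP relaxation of Potts models. Angelidakis et al. (2019) solve stable instances of planar independent set, and Meshi et al. (2016) show that relaxed max-margin training encourages tight relaxations. These results concern the success of inference algorithms, and do not give the radius that a margin forces.

Hinge losses restricted to a few variables were used for training by Sontag et al. (2010) and Samdani and Roth (2012). We use them for decoding. The inconsistency of the M³ loss is known (see Nowak-Vila et al., 2020), and Proposition 6.2 serves only to illustrate the role of distance.

### 7.3 Techniques

Comparing a gain proportional to volume with a cost proportional to surface is a classical device in statistical physics (Aizenman and Wehr, 1990). Ding and Xia (2021) apply it to disagreement sets. Iterating such an inequality over nested sets resembles the density estimates of Caffarelli and Córdoba (1995). Shifted tilings are due to Hochbaum and Maass (1985) and Baker (1994).

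Theorem 5.2 uses results of Benjamini and Schramm (1997) and Romero et al. (2021), both stated in Appendix B. Its condition parallels a theorem of Kellerhals et al. (2013): a group is supramenable exactly when it admits no injective Lipschitz map from the free group on two generators.

## 8. Discussion

Scaling the margin by the Hamming distance gives M³ networks a generalization bound that barely depends on the number of label variables. We have shown that the same scaling limits their reach. On grids, the accuracy that the hinge loss certifies can be attained, up to a factor $1+\epsilon$, from windows of radius about $(d-1)\kappa\ln\kappa$, and this radius is optimal.

Our results concern information rather than running time. The decoders take time linear in $L$, but the constant comes from exhaustive search in a window. The results also do not say that the MAP labeling is itself local, since it may be more accurate than its hinge loss certifies. We do not know whether the dependence on $\epsilon$ in Theorem 4.1, or on $p$ in Theorem 6.1, is optimal.

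## Appendix A. Grid networks: Proof of Theorem 4.1

### A.1 The decoder

Assume $\kappa\ge3$, and set
$$T=\lceil\kappa\rceil,\qquad\rho=\frac{\kappa}{\kappa+1},\qquad\eta=\frac\epsilon4,\qquad b=\Big\lceil\frac{32d\kappa}\epsilon\Big\rceil .$$
We need an integer $n$ with
$$2d\,(b+2T+2n)^{d-1}\rho^n\le\eta. \tag{4}$$
Take $n=\lceil(\kappa+1)((d-1)\ln(\kappa\ln\kappa)+u)\rceil$, where $u=u_0/\epsilon$ and $u_0\ge1$. Then $b+2T+2n\le M_d\,u\,\kappa\ln\kappa$ for a constant $M_d$ that depends only on $d$. Since $\rho\le e^{-1/(\kappa+1)}$, the left side of Eq. (4) is at most $2d(M_du)^{d-1}e^{-u}$. This is at most $1/(4u)\le\eta$ once $u_0$ is large enough in terms of $d$.

For a cube $Q\subset\mathbb Z^d$ with $b$ points per side, let $Q_t$ be the set of grid nodes within $\ell_\infty$-distance $t$ of $Q$. Let $g$ be geometric, with $P(g=j)=(1-\rho)\rho^j$ for $j\ge0$. Define
$$\tau=T+\min(g,n),\qquad\Phi_Q(y)=\mathbf E_\tau\,H_{Q_\tau}(y).$$
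Let $y^Q$ be the lexicographically first minimizer of $\Phi_Q$.

The decoder tiles $\mathbb Z^d$ by such cubes at a uniformly random offset, and gives each node $v\in Q$ the label $y^Q_v$. Its radius is at most $b+T+n=r_d(\kappa)+O(\kappa/\epsilon)$.

**Lemma A.1** *If $y$ and $y'$ differ exactly on $D$, then*
$$|D\cap Q|\le\frac{\Phi_Q(y)+\Phi_Q(y')}{2(1-\eta)}.$$

**Proof** Put
$$N_t=|D\cap Q_t|,\qquad e_t=e(D\cap Q_t,\,D\setminus Q_t),\qquad h_t=\tfrac12[H_{Q_t}(y)+H_{Q_t}(y')],$$
and let $\phi=\mathbf E\,h_\tau\ge h_T$. We must show that $N_0\le\phi/(1-\eta)$.

Lemma 3.1 gives $N_t\le h_t+\kappa e_t$. A node outside a cube has at most one neighbor inside it, so
$$e_t\le N_{t+1}-N_t.$$
Counting all edges that leave the cube gives $e_t\le2d(b+2t)^{d-1}$.

If $e_t=0$ for some $t<T$, then $N_0\le N_t\le h_t\le\phi$, and we are done.

Otherwise $N_T\ge T\ge\kappa$. The inequality $N_t\le h_t+\kappa(N_{t+1}-N_t)$ rearranges to
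$$N_t\le(1-\rho)h_t+\rho N_{t+1}.$$
Apply this for $t=T,\dots,T+n-1$, and finish with $N_{T+n}\le h_{T+n}+\kappa e_{T+n}$. By Eq. (4),
$$N_T\le\phi+\rho^n\kappa\,e_{T+n}\le\phi+\eta\kappa\le\phi+\eta N_T.$$
Hence $N_0\le N_T\le\phi/(1-\eta)$. ∎

**Proof (For Theorem 4.1(a))** Fix $y$. Since $\Phi_Q(y^Q)\le\Phi_Q(y)$, the lemma bounds the number of errors in $Q$ by $\Phi_Q(y)/(1-\eta)$.

For fixed $t$, group all cubes $Q$ by the residue of their lowest corner modulo $b+2t+1$. Within a group, the sets $Q_t$ are disjoint and no edge joins two of them. By Eq. (2),
$$\sum_QH_{Q_t}(y)\le(b+2t+1)^dH(y).$$
Each cube occurs in the tiling with probability $b^{-d}$. Therefore
$$\mathbf E\,\ell(y,\hat y)\le\frac{H(y)}{1-\eta}\;\mathbf E\Big(1+\frac{2\tau+1}b\Big)^d.$$

Let $\lambda=d/b$, so that $\lambda\kappa\le\epsilon/32$. Using $2T+1\le5\kappa$ and $e^{2\lambda}-1\le3\lambda$, the last expectation is at most
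$$e^{\lambda(2T+1)}\,\mathbf E\,e^{2\lambda g}=\frac{e^{\lambda(2T+1)}}{1-\kappa(e^{2\lambda}-1)}\le\frac{e^{5\epsilon/32}}{1-3\epsilon/32}\le\frac1{1-\epsilon/4}.$$
The total factor is at most $(1-\epsilon/4)^{-2}\le1+\epsilon$. ∎

### A.2 A planar fan

We build a flow in $\mathbb Z^2$ one column at a time, from left to right. The flow enters a column along a set of rows, each carrying the same *load* $f$. This set is partitioned into *bands* of $a$ consecutive rows. A row outside the set is *free*.

We use two kinds of columns. To describe them, number the rows of a band $1,\dots,a$ upwards, and give the row just above it the number $a+1$.

**Widen.** Every band has a free row just above it and absorbs that row. The outgoing load is $af/(a+1)+1$. Within the column, send $jf/(a+1)$ from row $j$ to row $j+1$, for $1\le j\le a$. All $a+1$ nodes have net outflow 1.

**Shift.** Some bands, each with a free row just above it, move up by one row. Possibly none move. The outgoing load is $f+1+1/a$. Within a moving band, send $f+1-(j-1)/a$ from row $j$ to row $j+1$, for $1\le j\le a$. All its $a+1$ nodes have net outflow 1. The nodes of the other bands have net outflow $1+1/a$.

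In both cases, no vertical edge carries more than the larger of the incoming and outgoing loads. We combine these columns in two ways.

*Stage $a$*, for $2\le a\le\kappa-1$, widens bands of length $a-1$ and then performs $n_a=\lfloor\kappa/(a+1)\rfloor-1$ shifts. If the incoming load is at most $\kappa$, the widening leaves it at most $\kappa-\kappa/a+1$. The shifts add at most $\kappa/a-1$. So the load never exceeds $\kappa$.

A *spreading* acts on $m$ bands whose lowest rows are $0,\sigma,\dots,(m-1)\sigma$. It consists of $m-1$ shifts, of which the $i$th moves the top $i$ bands. Each move is legal, because the next band above, if there is one, has already moved once more. The spacing becomes $\sigma+1$.

**Lemma A.2** *For large $\kappa$, there is a finite flow in $\Lambda\ge\kappa\ln(\kappa\ln\kappa)-O(\kappa)$ consecutive columns with the following properties. It enters along one edge with load $\kappa$ and leaves along horizontal edges from the last column. It carries at most $\kappa$ on each edge. It has net outflow at least 1 at every node that it uses in these columns.*

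**Proof** Let $m=\lfloor\ln\kappa\rfloor$ and $\bar a=\lfloor\kappa/4\rfloor$. Start from a single row and proceed in three phases.

1. Run stages $2,\dots,m-1$ without moving the band, and then widen once more. This leaves $m$ consecutive rows with load at most $\kappa-\kappa/m+1$.
2. Regard these rows as $m$ bands of length 1, and spread them to spacing 2. This adds $2(m-1)$ to the load, which stays at most $\kappa$ when $\kappa$ is large.
3. Run stages $a=2,\dots,\bar a$. Use the shifts of stage $a$ for $\lfloor n_a/m\rfloor$ spreadings, and let its remaining shifts move nothing.

The widening in stage $a$ of phase 3 is legal if the current spacing is at least $a$. That spacing is
$$2+\sum_{i=2}^{a-1}\lfloor n_i/m\rfloor .$$
The terms with $i\le\sqrt\kappa$ are each at least 1, which settles the case $a\le\sqrt\kappa+1$. Together these terms sum to at least
$$\frac\kappa m\Big(\frac12\ln\kappa-O(1)\Big)-O(\sqrt\kappa)\ge\bar a,$$
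which settles all larger $a$.

The number of columns is at least
$$\sum_{a=2}^{m-1}\Big\lfloor\frac\kappa{a+1}\Big\rfloor+\sum_{a=2}^{\bar a}\Big\lfloor\frac\kappa{a+1}\Big\rfloor=\kappa\ln m+\kappa\ln\bar a-O(\kappa)=\kappa\ln(\kappa\ln\kappa)-O(\kappa).\qquad∎$$

**Proof (For Theorem 4.1(b))** Let the origin send $\kappa$ along the first axis, into a fan from Lemma A.2 lying in the plane of coordinates 1 and 2. To each outgoing edge of this fan, attach a copy of the fan parallel to the plane of coordinates 1 and 3. Continue in this way through coordinate $d$.

Copies in one generation lie in distinct parallel planes, and different generations have different first coordinates. So no two copies use the same node in their columns. A copy may receive less than $\kappa$, which only increases the net outflow at its first node.

Let $D$ consist of the origin, the nodes of all the fans, and the far endpoints of the last outgoing edges. These endpoints have first coordinate $(d-1)\Lambda+1$. Every other node of $D$ has net outflow at least 1. So, in any grid containing it, $D$ is a $\kappa$-channel from the origin out of $W_{(d-1)\Lambda}(0)$, and Corollary 3.5 applies.

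On a chain, take $D=\{0,\dots,\lfloor\kappa\rfloor\}$ and send $t+1$ from node $t$ to node $t+1$. This is a $\kappa$-channel from 0 out of $W_{\lfloor\kappa\rfloor-1}(0)$. ∎

## Appendix B. Arbitrary topology: Proof of Theorem 5.2

Let $\Delta$ bound the degrees in $\mathcal G$.

### B.1 Branching families

Let $k$ be as in Definition 5.1, and set $\kappa=2k$. Given $r$, choose $h$ larger than the size of every ball of radius $r$ in $\mathcal G$. Take a $(k,h)$-tree with root $v$ in some $G\in\mathcal G$. One of the levels $1,\dots,h$ of the underlying binary tree avoids $W_r(v)$. Let $D$ be the set of nodes of the tree truncated at that level.

Along each subdivided edge, directed away from the root, use the loads $k+1,k+2,\dots$, which are at most $2k$. A subdividing node has net outflow 1. A branching node receives at most $2k$ and sends $2k+2$. The leaves lie outside the window. So $D$ is a $\kappa$-channel, and Corollary 3.5 proves part (b).

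### B.2 Non-branching families

We use two published results. The Cheeger constant of an infinite graph is the infimum of $|\partial S|/|S|$ over finite non-empty sets $S$. For bounded degree, its positivity does not depend on whether $\partial S$ counts edges or nodes.

**Theorem B.1 (Benjamini and Schramm, 1997)** *An infinite graph of bounded degree with positive Cheeger constant contains an infinite tree with positive Cheeger constant.*

A family is *hyperfinite* if, for each $\delta>0$, deleting at most a $\delta$ fraction of the edges of any member leaves components whose size is bounded in terms of $\delta$.

**Theorem B.2 (Romero et al., 2021, Theorem 1.6)** *Let a hyperfinite family be closed under subgraphs. For each $\delta>0$ there is an $r$ such that every member $G$ has a random node set $Z$ for which $P(v\in Z)\le\delta$ for all $v$, and all components of $G-Z$ have at most $r$ nodes.*

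Assume from now on that $\mathcal G$ is not branching.

**Lemma B.3** *For every $\kappa$ there is an $r_0(\kappa)$ such that no $G\in\mathcal G$ has a $\kappa$-channel from any $v$ out of $W_{r_0(\kappa)}(v)$.*

**Proof** Suppose that for every $r$ there is such a channel $D_r$ from a node $v_r$. Consider the subgraph induced by $D_r$, rooted at $v_r$. As degrees are bounded, along a subsequence the rooted balls of each fixed radius are eventually isomorphic. They define a connected limit graph $\Gamma$.

Every finite subgraph of $\Gamma$ occurs in $\mathcal G$. Every finite $S\subseteq\Gamma$ has at least $|S|/\kappa$ boundary edges, since for large $r$ its copy lies in $D_r\cap W_r(v_r)$. Thus $\Gamma$ is infinite. By Theorem B.1, it contains a tree with edge Cheeger constant $\iota>0$.

Root this tree, and call a node *live* if it has infinitely many descendants. Consider a downward path of $j$ live nodes, each with exactly one live child. Together with the finite subtrees hanging from it, the path forms a finite set with at most two boundary edges. Hence $j\le2/\iota$.

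So every live node is at most $2/\iota$ steps above a node with two live children. The tree therefore contains $(\lfloor2/\iota\rfloor+1,h)$-trees for all $h$, a contradiction. ∎

**Lemma B.4** *For every $\kappa$ there are finite $r_1$ and $\alpha_1$ such that each $G\in\mathcal G$ has a deterministic $\alpha_1$-faithful decoder of radius $r_1$.*

**Proof** Let $r_1=r_0(2\kappa)$. At a node $v$, with $W=W_{r_1}(v)$, output $y'_v$ for the lexicographically first minimizer $y'$ of $H_W$.

Suppose $H_W(y)\le1/2$. Then also $H_W(y')\le1/2$. Let $D$ be the set on which $y$ and $y'$ differ. For non-empty $S\subseteq D\cap W$, Lemma 3.1 gives
$$\kappa\,e(S,D\setminus S)\ge|S|-\tfrac12\ge\tfrac12|S|.$$
If $v$ were in $D$, then $D$ would be a $2\kappa$-channel from $v$ out of $W$, which is impossible. So $v$ is labeled correctly.

The number of errors is therefore at most $2\sum_vH_{W_{r_1}(v)}(y)$. Color the nodes with $\chi=\chi(\Delta,r_1)$ colors so that nodes of the same color are more than $2r_1+1$ apart. By Eq. (2), each color contributes at most $H(y)$ to the sum. Take $\alpha_1=2\chi$. ∎

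**Proof (For Theorem 5.2(a))** We first show that the subgraphs of members of $\mathcal G$ form a hyperfinite family. Fix $\kappa'$, and let $D$ be the set of non-isolated nodes of such a subgraph. Pick $v\in D$. By Lemma B.3, some non-empty $S\subseteq D\cap W_{r_0(\kappa')}(v)$ has $e(S,D\setminus S)<|S|/\kappa'$. Cut these edges, remove $S$ from $D$, and repeat. The pieces have bounded size, and at most a $2/\kappa'$ fraction of the edges is cut.

Now draw $Z$ from Theorem B.2, with components of at most $r_2$ nodes. Label $Z$ by the decoder of Lemma B.4. Label each component of $G-Z$ by MAP inference given the labels on $Z$, breaking ties lexicographically. This decoder has radius at most $r_1+r_2$.

The errors of the first decoder do not depend on $Z$. So the expected number of wrong labels in $Z$ is at most $\delta\alpha_1H(y)$. By Lemma 3.2,
$$\mathbf E\,\ell(y,\hat y)\le\big[1+(1+2\kappa\Delta)\,\delta\alpha_1\big]H(y).$$
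Since $\alpha_1$ does not depend on $\delta$, a small enough $\delta$ makes this factor at most $1+\epsilon$. ∎

## Appendix C. Noisy labels

### C.1 Proof of Theorem 6.1

**Lemma C.1** *For a $p$-noisy distribution on a $d$-dimensional grid and any $\mathbf x$, let $\bar H=\mathbf E[H(y)\mid\mathbf x]$. Then*
$$L\le\bar H/p,\qquad\sum_{uv\in E}J_{uv}\le8d^2\bar H/p^2 .$$

**Proof** A fixed MAP labeling errs at each node with probability at least $p$, so Eq. (1) gives the first bound.

For the second, fix an edge $uv$ and condition on all other labels. Let $\psi(y_u,y_v)$ be the score as a function of the two remaining labels. It differs from $\theta_{uv}$ only by terms that involve at most one of them. Hence $\max\psi-\min\psi\ge J_{uv}$.

With conditional probability at least $p^2$, the pair $(y_u,y_v)$ minimizes $\psi$. In that case $H_{\{u,v\}}(y)\ge J_{uv}$. Thus
$$\mathbf E[H_{\{u,v\}}(y)\mid\mathbf x]\ge p^2J_{uv}.$$
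Greedy coloring splits the edges into at most $2(2d)^2$ induced matchings. Apply Eq. (2) to each matching and sum. ∎

Let $b=\lceil33d^3/(\epsilon p^2)\rceil$, and choose $j$ uniformly modulo $b$. Let $Z$ be the set of nodes with some coordinate congruent to $j$. Clamp $Z$ to label 1, and run MAP inference in each remaining cell. This decoder has radius at most $b-2$.

A node lies in $Z$ with probability at most $d/b$, and an edge meets $Z$ with probability at most $2d/b$. By Lemmas 3.2 and C.1,
$$\mathbf E[\ell(y,\hat y)\mid\mathbf x]\le\bar H+\frac{dL}b+\frac{4d}b\sum_{uv\in E}J_{uv}\le\Big(1+\frac{33d^3}{bp^2}\Big)\bar H\le(1+\epsilon)\bar H.$$
Averaging over $\mathbf x$ completes the proof. ∎

### C.2 Proof of Proposition 6.2

The weights $(0,\frac12,0)$ have hinge loss $2\,|\{v:y_v=-1\}|$. Its mean is at most $2(\frac13+0.01)L<0.69L$. For large $n$, the minimizer $\mathbf w$ therefore has $\mathbf E\,H(y)\le3L/4$.

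The distribution is $p$-noisy with $p=1/(1+e^{8\beta})$, and every edge has strength $2|w_1|$. Lemma C.1 gives $|w_1|=O(1)$, uniformly in $n$ and $C$.

Let $I$ be the set of nodes of degree 4. Only $O(n)$ edges leave $I$, and the $w_3$ term does not involve $I$. So negating all labels in $I$ changes the score by
$$-2w_2\sum_{v\in I}y_v+O(n).$$
It follows that $H(y)\ge L-2|w_2|L-O(n)$ for every $x$ and $y$. This forces $|w_2|\ge\frac18-o(1)$.

The same negation cannot improve a MAP labeling $\hat y$, so $w_2\sum_{v\in I}\hat y_v\ge-O(n)$. For either input, then, at least $L/2-O(n)$ predicted labels equal $\operatorname{sign}(w_2)$.

With probability at least $1/3$ we have $x=-\operatorname{sign}(w_2)$. Each of those labels is then wrong with probability at least $0.99$. The expected number of errors is at least $0.165L-O(n)$, which exceeds $L/7$ for large $n$. ∎
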